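# The Price of Precomputed Subsampling in Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The best variance guarantee for subsampled reparameterization gradients uses a distribution over the data that changes with the variational parameters. This paper determines what is lost when sampling distributions must be prepared in advance. In $d$ dimensions, the worst-case loss is exactly a factor of $d+1$ with one distribution, and $\Theta(1+d/\log 2K)$ with a choice among $K\ge\log^2(2d)$ distributions. A loss of order $d/\log 2K$ persists for every unbiased estimator that evaluates one gradient. For Gaussian families, however, two evaluations and a single fixed distribution lose at most a factor of two.

## 1 Introduction

Let $p(z,x)$ be a model with latent variables $z\in\mathbb R^d$ and observed data $x$. Variational inference (VI) fits a distribution $q_w$ to the posterior by maximizing

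$$\mathrm{ELBO}(w)=l(w)+h(w),\qquad l(w)=\mathbb E_{\mathsf z\sim q_w}\log p(\mathsf z,x),$$

where $h$ is the entropy of $q_w$. Black-box methods do this with stochastic gradients. When $\log p$ is a sum over $N$ data, each gradient estimate makes two random choices: a datum, and a point at which to differentiate.

Domke [6] bounded the noise of such estimates for smooth targets and location-scale families. The bound is attained for every distribution $\pi$ over the data, so within that analysis only $\pi$ remains to be improved. The best choice $\pi_w^*$ has a closed form, and in Domke's experiments it beat uniform sampling by factors between 1.5 and 10. But it depends on $w$, and computing it directly takes a pass over the data at every iteration. How well it can be approximated was left open [6, Sec. 4.3].

The simplest remedy is to prepare some distributions, which we call *tables*, before optimization begins. This paper finds how far that remedy can go. We measure the *loss*, the factor by which the expected squared gradient norm exceeds the guarantee for $\pi_w^*$.

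### 1.1 Contributions

**One table:** The worst-case loss of the best table is exactly $d+1$ under matrix smoothness and exactly $2$ under scalar smoothness (Thm. 5). The upper bound $d+1$ is an application of Lewis weights.

**Many tables:** If one of $K\ge\log^2(2d)$ tables may be chosen for each $w$, the loss is $\Theta(1+d/\log 2K)$ (Thm. 6). Constant loss therefore needs exponentially many tables. Even arbitrary mixtures of polynomially many tables lose a power of $d$ (Thm. 7).

**Other estimators:** The lower bound of order $d/\log 2K$ holds for all unbiased estimators that evaluate one gradient (Thm. 8). For Gaussian families, we construct an estimator with two evaluations and one table whose loss is at most $2$ (Thm. 9).

## 2 Setup

We use the setting of [6]. The parameters are $w=(m,C)$ with $C$ invertible, and $q_w$ is the law of $\mathcal T_w(\mathsf u)=C\mathsf u+m$. The components of $\mathsf u$ are iid, with first four moments $0,1,0,\kappa$.

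The log density is $f=\sum_{n=1}^N f_n$. Nonzero symmetric matrices $M_n$ and points $\bar z_n$ are given. The target is **admissible** if, for all $n,y,z$,

$$\nabla f_n(\bar z_n)=0,\qquad \|\nabla f_n(y)-\nabla f_n(z)\|_2\le\|M_n(y-z)\|_2 .$$

*Scalar smoothness* is the case where each $M_n$ is a positive multiple of the identity.

The reparameterization estimator of $\nabla l(w)$ is $\mathsf g=\pi(\mathsf n)^{-1}\nabla_w f_{\mathsf n}(\mathcal T_w(\mathsf u))$, where $\mathsf n\sim\pi$ is independent of $\mathsf u$. Domke [6, Sec. 3.4] proved that admissible targets satisfy

$$\mathbb E\|\mathsf g\|_2^2\le V(\pi,w):=\sum_n\frac{a_n(w)^2}{\pi(n)},\tag{1}$$

where

$$a_n(w)^2=(d+1)\|M_n(m-\bar z_n)\|_2^2+(d+\kappa)\|M_nC\|_F^2 .$$

The bound is minimized by $\pi_w^*(n)\propto a_n(w)$, with value $V^*(w)=(\sum_n a_n(w))^2$. The **loss** of $\pi$ at $w$ is

$$R(\pi,w)=\frac{V(\pi,w)}{V^*(w)}=\sum_n\frac{\pi_w^*(n)^2}{\pi(n)}\ge1 .$$

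A **table** is a positive distribution on $\{1,\dots,N\}$. It may depend on all $M_n$ and $\bar z_n$, but not on $w$.

Eq. (1) is an equality when each $f_n$ is quadratic with Hessian $-M_n$. This includes linear regression with a flat prior, where $f_n(z)=-\frac12(x_n^\top z-y_n)^2$ and $M_n=x_nx_n^\top$. All examples in Sec. 3 are quadratic, so their lower bounds apply to the true value of $\mathbb E\|\mathsf g\|_2^2$.

Throughout, $D=d+1$, $\|\cdot\|_*$ is the sum of singular values, and $c,c_1$ are positive absolute constants that may differ between statements.

## 3 Bounds for Precomputed Sampling

### 3.1 Technical Lemmas

We need four lemmas, all proved in Sec. 6 (Appendix). The first is the block form of Lewis's change of density [15, 17]. It supplies a table $\pi_0$ and coordinates in which the data are isotropic.

**Lemma 1.** *There are an integer $r\le D$, a table $\pi_0$, and matrices $\Theta_n\in\mathbb R^{d\times r}$ and $L\in\mathbb R^{r\times D}$ such that*

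$$M_n[\,I,\,-\bar z_n\,]=\pi_0(n)\Theta_nL,\qquad\|\Theta_n\|_F=1,\qquad\sum_n\pi_0(n)\Theta_n^\top\Theta_n=\frac Ir .$$

*For any matrix $X$ with $r$ rows, put $a_n(X)=\pi_0(n)\|\Theta_nX\|_F$ and $V(\pi,X)=\sum_na_n(X)^2/\pi(n)$. Then*

$$V(\pi_0,X)=\frac{\|X\|_F^2}{r},\qquad\|X\|_*\le r\sum_na_n(X).\tag{2}$$

This notation agrees with Sec. 2, because $a_n(w)=a_n(Y_w)$ for

$$Y_w=L\begin{pmatrix}\sqrt{d+\kappa}\,C&\sqrt D\,m\\0&\sqrt D\end{pmatrix}.$$

The second lemma is the main tool. It says that a table drawn with no knowledge of the parameters has a quantifiable chance of suiting them.

**Lemma 2.** *For every $\lambda\ge1$ there is a random table $\hat\pi$ such that, for each $X$ with $\sum_na_n(X)\le1$,*

$$\mathbb P\big[V(\hat\pi,X)\le8\lambda\big]\ge\tfrac14e^{-48D/\lambda}.$$

The table is built in stages. Each stage draws three Gaussian vectors in the geometry defined by the previous table. Halving a loss of order $\lambda$ then costs only $O(D/\lambda)$ in relative entropy, and these costs form a geometric series.

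The third lemma lets us handle all parameters at once.

**Lemma 3.** *Let $1\le k\le D$ be an integer and let $\mathcal B_k=\{X\in\mathbb R^{r\times k}:\sum_na_n(X)\le1\}$. There is a set $\mathcal S\subset\mathcal B_k$ with $\log|\mathcal S|\le c\,k(k+\log D)$ such that each $X\in\mathcal B_k$ has some $X_0\in\mathcal S$ with $V(\pi_0,X-X_0)\le D/k$.*

The last lemma drives the lower bounds. It finds a few data that every table neglects.

**Lemma 4.** *Let $\pi_1,\dots,\pi_K$ be tables on $\{1,\dots,d\}$, and suppose $k=\lfloor\log_2 2K\rfloor\le d$. Some set $J$ of size $k$ satisfies $\sum_{n\in J}1/\pi_i(n)\ge kd/32$ for every $i$.*

### 3.2 One Table

**Theorem 5.** *The table $\pi_0$ satisfies $R(\pi_0,w)\le d+1$ for all $w$. Under scalar smoothness, some table $\pi$ satisfies $R(\pi,w)\le2$ for all $w$. Neither constant can be lowered in any dimension.*

*Proof.* By Eq. (2),

$$V(\pi_0,w)=\frac{\|Y_w\|_F^2}{r}\le\frac{\|Y_w\|_*^2}{r}\le rV^*(w).$$

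The scalar upper bound is proved in Sec. 6.5.

For sharpness, take linear regression with $(x_n,y_n)=(e_n,0)$ for $n\le d$ and $(x_{d+1},y_{d+1})=(\mathbf 1,1)$. At $m=e_n$, only datum $n$ has a nonzero residual. At $m=0$, only datum $d+1$ does. Letting $C\to0$, we can therefore make $\pi_w^*(n)\to1$ for any chosen $n$. Every table gives some datum probability at most $1/(d+1)$, so $\sup_wR(\pi,w)\ge d+1$.

In the scalar case, apply the same argument to two data with $M_1=M_2=I$ and $\bar z_1\ne\bar z_2$. ∎

For comparison, uniform sampling and the heuristic $\pi(n)\propto M_n$ of [6] can both lose a factor approaching $N$ under scalar smoothness. This happens when all $M_n$ are equal and all but one of the $\bar z_n$ coincide.

### 3.3 Many Tables

Now suppose that $K$ tables are stored, and the best one is used at each $w$. The worst-case loss is

$$\rho(d,K)=\sup_{N,\,M_n,\,\bar z_n}\ \inf_{\pi_1,\dots,\pi_K}\ \sup_w\ \min_iR(\pi_i,w).$$

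Equivalently, the sampler is told $\log_2K$ bits about $w$. Thm. 5 says that $\rho(d,1)=d+1$.

**Theorem 6.** *For all $d$ and $K$,*

$$\rho(d,K)\ge\max\Big\{1,\ \frac{d}{32\log_2 2K}\Big\}.$$

*If $K\ge\log^2(2d)$, then also $\rho(d,K)\le c\,(1+d/\log 2K)$.*

*Proof.* For the lower bound, take $N=d$ and $f_n(z)=-z_n^2/2$. We may assume $k=\lfloor\log_2 2K\rfloor\le d$, since $R\ge1$. Given the tables, let $J$ be the set from Lemma 4 and let $m$ be its indicator vector. As $C\to0$, $\pi_w^*$ tends to the uniform distribution on $J$. Thus, for every $i$,

$$R(\pi_i,w)\to\frac1{k^2}\sum_{n\in J}\frac1{\pi_i(n)}\ge\frac d{32k}.$$

For the upper bound, fix an integer $1\le k\le D$ and set $\lambda=D/k$. Take $\mathcal S$ from Lemma 3, and draw $K$ independent tables from Lemma 2. The probability that some $X_0\in\mathcal S$ has $V(\hat\pi,X_0)>8\lambda$ for all of them is at most

$$|\mathcal S|\exp(-Ke^{-48k}/4).$$

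This is less than one when $K\ge c_1e^{50k}\log(2d)$. Fix a successful draw, and store the tables $\pi=(\hat\pi+\pi_0)/2$.

Given $w$, rescale $Y_w$ so that $\sum_na_n(Y_w)=1$. Multiplying on the right by an orthogonal matrix leaves every $a_n$ unchanged. So we may assume that the columns of $Y_w$ are orthogonal, with nonincreasing norms. Write $Y_w=[X,X']$, where $X$ has $k$ columns. Then $X\in\mathcal B_k$.

The column norms sum to at most $r$ by Eq. (2), so each column of $X'$ has norm at most $r/k$. Hence $\|X'\|_F^2\le r^2/k$ and $V(\pi_0,X')\le\lambda$. Choose $X_0\in\mathcal S$ for $X$, and a drawn table with $V(\hat\pi,X_0)\le8\lambda$. The corresponding stored table satisfies

$$\begin{aligned}
R(\pi,w)&=V(\pi,X)+V(\pi,X')\\
&\le2V(\pi,X_0)+2V(\pi,X-X_0)+V(\pi,X')&&(V\text{ is quadratic})\\
&\le4V(\hat\pi,X_0)+4V(\pi_0,X-X_0)+2V(\pi_0,X')&&(2\pi\ge\hat\pi,\ 2\pi\ge\pi_0)\\
&\le38D/k .
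\end{aligned}$$

If $K\ge\log^2(2d)$, then $K/\log(2d)\ge\sqrt K$. For $K$ above an absolute constant, we may therefore take $k=\min\{D,\lceil(\log K)/200\rceil\}$. For smaller $K$, Thm. 5 gives the claim. ∎

So $b$ bits about the parameters reduce the worst-case loss by a factor of order $b$. In particular, $\Theta(d)$ bits are necessary and sufficient for constant loss, although $w$ has $d^2+d$ coordinates and $N$ is arbitrary.

### 3.4 Mixtures of Tables

A more flexible sampler mixes its tables, with weights that depend on $w$. This includes learning mixture weights online [3]. It also includes splitting the data into $K$ groups and adapting the probability of each group. The example above is easy for such samplers, but a different one is not.

**Theorem 7.** *Let $b\ge2$ be even, let $k\ge1$ be an integer, and let $d=b^k$. There is a linear regression problem with $N=2^{bk}$ data such that any $K$ tables satisfy*

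$$\sup_w\ \min_{\pi\in\mathrm{conv}(\pi_1,\dots,\pi_K)}R(\pi,w)\ \ge\ \frac14\Big(\frac32\Big)^k(2K^2)^{-\sqrt{2/b}} .$$

*Proof.* Index the data by $\alpha=(\alpha_1,\dots,\alpha_k)\in(\{\pm1\}^b)^k$. Use responses zero and unit feature vectors $x_\alpha=b^{-k/2}\alpha_1\otimes\cdots\otimes\alpha_k$. For $\beta$ in the same index set, take $m=b^{k/2}x_\beta$. Then

$$a_\alpha(w)\ge\sqrt D\,A(\alpha,\beta),\qquad A(\alpha,\beta)=\prod_{t=1}^k\frac{|\alpha_t^\top\beta_t|}{\sqrt b},$$

with equality in the limit $C\to0$.

Let $\alpha$ and $\beta$ be independent and uniform. The mean of $A^2$ over either argument is $1$. Also, $\mathbb E_\alpha|\alpha_t^\top\beta_t|=b\binom b{b/2}2^{-b}<\sqrt{2b/3}$, so $(\mathbb E_\alpha A)^2<(2/3)^k$.

Write $\rho$ for the left side of the theorem, and put $p_i=N\pi_i$. Taking $C$ small gives, for each $\beta$, a mixture $p_\beta=\sum_i\mu_i(\beta)p_i$ with

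$$\mathbb E_\alpha[A^2/p_\beta]\le\rho\,(2/3)^k .$$

The set $E=\{\alpha:\max_ip_i(\alpha)\le2K\}$ has probability at least $1/2$, by Markov's inequality and a union bound. Cauchy–Schwarz now gives

$$\tfrac14\le\big(\mathbb E[A^21_E]\big)^2\le\rho\,(2/3)^k\sum_i\mathbb E\big[A^2\,(p_i1_E)(\alpha)\,\mu_i(\beta)\big].\tag{3}$$

Put $\theta=\sqrt{2/b}$, and let $\chi_S$ denote the Fourier characters of the cube. Expanding each square,

$$A^2=\prod_t\Big(1+\frac2b\sum_{j<j'}\alpha_{tj}\alpha_{tj'}\beta_{tj}\beta_{tj'}\Big).$$

This is a sum of terms $\theta^{|S|}\chi_S(\alpha)\chi_S(\beta)$ over distinct sets $S$. The hypercontractive inequality [19, Ch. 9] states that $\sum_S\theta^{|S|}\hat F(S)^2\le\|F\|_{1+\theta}^2$ for $0\le\theta\le1$. By Cauchy–Schwarz, the $i$th term of the sum in Eq. (3) is therefore at most $\|p_i1_E\|_{1+\theta}\|\mu_i\|_{1+\theta}$.

Since $\mathbb Ep_i=1$ and $p_i\le2K$ on $E$, the first factor is at most $(2K)^\theta$. Since $0\le\mu_i\le1$ and $\sum_i\mu_i=1$, concavity gives

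$$\sum_i\|\mu_i\|_{1+\theta}\le\sum_i(\mathbb E\mu_i)^{1/(1+\theta)}\le K^\theta .$$

Substituting both bounds into Eq. (3) proves the theorem. ∎

To see the consequences, suppose $K\le d^a$ for a fixed $a$. Fix $b$ so large that $b^{2a\sqrt{2/b}}\le6/5$, and let $k$ grow. The loss is at least $\frac18(5/4)^k$, which is a positive power of $d$, while $N$ is only polynomial in $d$. Fixing $k$ instead shows that any constant loss requires $K\ge\exp(d^{\Omega(1)})$.

## 4 Other Estimators

### 4.1 One Evaluation

One might hope to compensate for a poor table by changing the rest of the estimator. Options include overdispersing $\mathsf u$, coupling it to $\mathsf n$, or using the $M_n$ to discard noise. We consider all such changes together.

A **one-evaluation estimator with $K$ tables** knows $w$, the base distribution, and all $M_n$ and $\bar z_n$. It selects a table $\pi$ as a function of $w$. It then draws a pair $(\mathsf n,\mathsf z)$ from any joint law under which $\mathsf n\sim\pi$, and observes $\nabla f_{\mathsf n}(\mathsf z)$. Its output $\mathsf g$ is any measurable function of this observation and its own random choices. It must be unbiased for $\nabla l(w)$ on every admissible target.

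**Theorem 8.** *Suppose $\log_2 2K\le d/2$. Let $N=d$, $\bar z_n=0$ and $M_n=e_ne_n^\top+\epsilon I$, with $\epsilon>0$ small enough in terms of $d$ and $\kappa$. For every one-evaluation estimator with $K$ tables, there is a $w$ at which*

$$\sup_f\ \mathbb E\|\mathsf g\|_2^2\ \ge\ \frac{c\,d}{\kappa\log 2K}\,V^*(w).$$

*The supremum is over admissible targets with strongly concave components.*

The proof (Sec. 6.6) gives each neglected datum a large gradient of unknown size. One evaluation cannot separate this from a small change in curvature, and the resulting noise enters $\Omega(d)$ entries of the estimate.

Together with Thm. 6, this shows that plain reparameterization has the optimal order of worst-case loss among these estimators, for fixed $\kappa$ and $\log^2(2d)\le K\le2^{d/2-1}$.

### 4.2 Two Evaluations

The proof of Thm. 5 shows more than was stated:

$$R(\pi_0,w)\le r\,\|Y_w\|_F^2/\|Y_w\|_*^2 .$$

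So $\pi_0$ is poor only when a few singular values dominate $Y_w$. In that case only a few directions of $\mathsf u$ matter. A second evaluation lets the estimator concentrate on them, moving the adaptation from the $N$ data to the $d$ noise directions.

Let the base distribution be Gaussian, and let $L_1$ be the first $d$ columns of $L$. Let $v_1,\dots,v_d$ be an orthonormal basis of right singular vectors of $L_1C$. Put $\sigma_j=\|L_1Cv_j\|_2$ and $\sigma=\sum_j\sigma_j>0$. The estimator is as follows.

1. Draw $\mathsf n\sim\pi_0$. Independently, draw $\mathsf j$ with probabilities $\sigma_j/\sigma$, and then $\mathsf u_\perp\sim\mathcal N(0,I-v_{\mathsf j}v_{\mathsf j}^\top)$.
2. Independently, draw $(\xi_1,\xi_2)$ with density $\frac12(\xi_1-\xi_2)^2$ relative to $\mathcal N(0,I_2)$.
3. Evaluate $G_i=\nabla f_{\mathsf n}(\mathcal T_w(\mathsf u_\perp+\xi_iv_{\mathsf j}))$ for $i=1,2$.
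4. Return $\mathsf g=(\mathsf g_m,\mathsf g_C)$, where

$$\mathsf g_m=\frac1{\pi_0(\mathsf n)}\,\frac{\xi_1G_2-\xi_2G_1}{\xi_1-\xi_2},\qquad
\mathsf g_C=\frac{\sigma}{\pi_0(\mathsf n)\sigma_{\mathsf j}}\,\frac{G_1-G_2}{\xi_1-\xi_2}\,v_{\mathsf j}^\top .$$

The two quotients are the intercept and slope of the line through the evaluations. With the law in step 2, this is the two-point rule of Ermakov and Zolotukhin [8]. Once $\pi_0$ and $L$ are stored, no step requires a pass over the data.

**Theorem 9.** *For a Gaussian base, every admissible target and every $w$, this estimator satisfies*

$$\mathbb E\,\mathsf g=\nabla l(w),\qquad\mathbb E\|\mathsf g\|_2^2\le2V^*(w).$$

*Proof.* Condition on $\mathsf n=n$, $\mathsf j=j$ and $\mathsf u_\perp$. Write $G(\xi)=\nabla f_n(\mathcal T_w(\mathsf u_\perp+\xi v_j))$, and let $\xi,\xi'$ be independent standard normals. Inserting the density from step 2 gives

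$$\begin{aligned}
\mathbb E\,\frac{\xi_1G_2-\xi_2G_1}{\xi_1-\xi_2}&=\tfrac12\mathbb E\big[(\xi G(\xi')-\xi'G(\xi))(\xi-\xi')\big]=\mathbb E\,G(\xi),\\
\mathbb E\,\frac{G_1-G_2}{\xi_1-\xi_2}&=\tfrac12\mathbb E\big[(G(\xi)-G(\xi'))(\xi-\xi')\big]=\mathbb E\,\xi G(\xi),\\
\mathbb E\Big\|\frac{\xi_1G_2-\xi_2G_1}{\xi_1-\xi_2}\Big\|_2^2&=\tfrac12\mathbb E\|\xi G(\xi')-\xi'G(\xi)\|_2^2=\mathbb E\|G(\xi)\|_2^2-\|\mathbb E\,\xi G(\xi)\|_2^2 .
\end{aligned}$$

The vector $\mathsf u_\perp+\xi v_j$ is standard normal. So the first identity gives $\mathbb E\,\mathsf g_m=\nabla_ml$, and the second gives

$$\mathbb E\,\mathsf g_C=\sum_n\sum_{j:\sigma_j>0}\mathbb E\big[\nabla f_n(\mathcal T_w(\mathsf u))\,\mathsf u^\top\big]v_jv_j^\top .$$

By Lemma 1, $M_n=\pi_0(n)\Theta_nL_1$, and hence

$$\sum_n\frac{\|M_nCv_j\|_2^2}{\pi_0(n)}=\frac{\sigma_j^2}{r}.\tag{4}$$

If $\sigma_j=0$, every $\nabla f_n$ is therefore constant along $Cv_j$, so the omitted terms are zero. Since $\sum_jv_jv_j^\top=I$, we get $\mathbb E\,\mathsf g_C=\nabla_Cl$.

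For the location part,

$$\begin{aligned}
\mathbb E\|\mathsf g_m\|_2^2&\le\sum_n\frac{\mathbb E\|\nabla f_n(\mathcal T_w(\mathsf u))\|_2^2}{\pi_0(n)}&&(\text{third identity})\\
&\le\sum_n\frac{\|M_n(m-\bar z_n)\|_2^2+\|M_nC\|_F^2}{\pi_0(n)}&&(\text{admissibility})\\
&\le V(\pi_0,w)/D\le V^*(w).&&(\kappa\ge1,\ \text{Thm. 5})
\end{aligned}$$

For the scale part, the slope has norm at most $\|M_nCv_j\|_2$. Also, $\sqrt{d+\kappa}\,L_1C$ is a submatrix of $Y_w$, so $\sqrt D\,\sigma\le\|Y_w\|_*$. Eqs. (4) and (2) then give

$$\mathbb E\|\mathsf g_C\|_F^2\le\sum_{j:\sigma_j>0}\frac\sigma{\sigma_j}\,\frac{\sigma_j^2}r=\frac{\sigma^2}r\le\frac{\|Y_w\|_*^2}{rD}\le\frac rD\,V^*(w)\le V^*(w).$$

Adding the two parts completes the proof. ∎

Thus, with a Gaussian base and one table, two evaluations are both necessary and sufficient for a loss independent of dimension.

## 5 Discussion

### 5.1 Related Work

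The bounds of [6] have been extended to other parameterizations [10] and structured families [12], and used to prove convergence [7]. Kim et al. [9] analyze minibatching and reshuffling for doubly stochastic gradients, and Wang et al. [22] reduce both sources of noise with a stored control variate. Park et al. [20] prove a query lower bound for Gaussian VI in terms of the condition number. To our knowledge, none of these quantifies the cost of replacing $\pi_w^*$.

In stochastic optimization, fixed distributions based on smoothness constants are standard [18, 23]. Stich et al. [21] optimize the distribution given interval bounds on the gradient norms. Borsos et al. compete with the best fixed distribution [4] or mixture [3]. Thms. 5 and 7 show how far those classes can be from $\pi_w^*$. Mahabadi et al. [16] use sketches to sample nearly optimally in regression. Their sampler is not restricted to a few tables, so our lower bounds do not apply to it.

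The closest earlier bound comes from sensitivity sampling [13] and Lewis weights [15, 17]. The upper bound $d+1$ in Thm. 5 follows readily from that theory, which also gives some constant in the scalar case. We believe the sharp constant $2$ and Thms. 6–9 are new.

Several tools are borrowed. Lemma 2 applies the change-of-measure argument of random coding, and Lemma 3 is an entropy estimate in the style of [5]. Hypercontractivity is used in Thm. 7 much as in communication lower bounds [11]. The contrast between one and two evaluations is familiar from bandit optimization [1], and non-uniform sampling of directions from coordinate descent [2].

### 5.2 Variance and Convergence

For the quadratic targets of Sec. 3, the calculation in [6, Sec. 5.2] gives $\operatorname{tr}\mathbb V\mathsf g\ge\frac d{d+1}V(\pi,w)$. Those lower bounds therefore hold for the variance too, up to this factor. In the other direction, any convergence proof that uses only unbiasedness and the guarantee $V^*(w)$ applies to the estimator of Thm. 9, with $2V^*$ in its place.

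### 5.3 Limitations

The lower bounds are worst cases over $w$. Close to an optimum $w^*$, the single table $\pi^*_{w^*}$ is nearly optimal, and we claim no lower bound on iteration counts or running time. Thm. 8 does not cover estimators that remember earlier gradients.

Two quantitative gaps remain. For $K<\log^2(2d)$, Thms. 5 and 6 determine the loss only up to a factor of $O(\log\log d)$. For mixtures, we do not know the optimal power of $d$.

Finally, Thm. 9 needs a Gaussian base and a singular value decomposition costing $O(d^3)$ for each $w$. Its benchmark is the optimal guarantee of [6]. An estimator that adapts both the data and the noise could do better still.

## References

[1] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.

[2] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.

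[3] Z. Borsos, S. Curi, K. Y. Levy, A. Krause. Online variance reduction with mixtures. ICML, 2019.

[4] Z. Borsos, A. Krause, K. Y. Levy. Online variance reduction for stochastic optimization. COLT, 2018.

[5] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Mathematica, 1989.

[6] J. Domke. Provable gradient variance guarantees for black-box variational inference. NeurIPS, 2019. arXiv:1906.08241.

[7] J. Domke, G. Garrigos, R. Gower. Provable convergence guarantees for black-box variational inference. NeurIPS, 2023.

[8] S. M. Ermakov, V. G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. Theory of Probability and Its Applications, 1960.

[9] K. Kim, J. Ko, Y.-A. Ma, J. R. Gardner. Demystifying SGD with doubly stochastic gradients. ICML, 2024.

[10] K. Kim, K. Wu, J. Oh, J. R. Gardner. Practical and matching gradient variance bounds for black-box variational Bayesian inference. ICML, 2023.

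[11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[12] J. Ko, K. Kim, W. C. Kim, J. R. Gardner. Provably scalable black-box variational inference with structured variational families. ICML, 2024.

[13] M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. SODA, 2010.

[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica, 1978.

[16] S. Mahabadi, D. P. Woodruff, S. Zhou. Adaptive sketches for robust regression with importance sampling. arXiv:2207.07822, 2022.

[17] N. S. Manoj, M. Ovsiankin. The change-of-measure method, block Lewis weights, and approximating matrix block norms. arXiv:2311.10013, 2023.

[18] D. Needell, N. Srebro, R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. Mathematical Programming, 2016.

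[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

[21] S. U. Stich, A. Raj, M. Jaggi. Safe adaptive importance sampling. NeurIPS, 2017.

[22] X. Wang, T. Geffner, J. Domke. Joint control variate for faster black-box variational inference. arXiv:2210.07290, 2022.

[23] P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. ICML, 2015.

## 6 Proofs (Appendix)

### 6.1 Proof of Lemma 1

Put $B_n=M_n[I,-\bar z_n]$. Let the columns of $U\in\mathbb R^{D\times r}$ be an orthonormal basis for the span of the rows of all $B_n$. Over invertible $r\times r$ matrices $A$, minimize

$$\sum_n\|B_nUA\|_F-\frac1r\log|\det A| .$$

The first term is a norm in $A$, so a minimizer exists. Replace it by $A(I+E)$ and differentiate at $E=0$ to get

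$$\sum_n\frac{(B_nUA)^\top(B_nUA)}{\|B_nUA\|_F}=\frac Ir .$$

Set $\pi_0(n)=\|B_nUA\|_F$, $\Theta_n=B_nUA/\pi_0(n)$ and $L=A^{-1}U^\top$. Taking traces shows that $\pi_0$ sums to one. The three stated identities and the first part of Eq. (2) follow.

For the second part, choose $O$ with operator norm at most one and $\langle X,O\rangle=\|X\|_*$. Then $\|\Theta_nO\|_F\le1$, so

$$\sum_na_n(X)\ge\sum_n\pi_0(n)\langle\Theta_nX,\Theta_nO\rangle=\|X\|_*/r .\qquad∎$$

### 6.2 Proof of Lemma 2

Put $Q_n=\pi_0(n)^2\Theta_n^\top\Theta_n$. For a table $\pi$, the matrix $Q_\pi=\sum_nQ_n/\pi(n)$ is positive definite, and $V(\pi,X)=\operatorname{tr}(Q_\pi XX^\top)$. Choose $T\ge1$ with $2^T\lambda\ge D$, and set $\lambda_t=2^{T-t}\lambda$.

For a matrix $X$, define a process with law $P_X$ as follows. Start from $\pi^{(0)}=\pi_0$. For $t=1,\dots,T$, draw $Z_t\in\mathbb R^{r\times3}$ with independent columns from

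$$\mathcal N\Big(0,\ XX^\top+\frac{\lambda_t^2}D\,Q_{\pi^{(t-1)}}^{-1}\Big),$$

and set $\pi^{(t)}(n)\propto a_n(Z_t)$. These probabilities are positive almost surely.

The random table of the lemma is $\pi^{(T)}$ under $P_0$, the process with $X=0$. We show that $\pi^{(T)}$ suits $X$ under $P_X$, and then compare the two laws.

**Loss under $P_X$.** Condition on $\pi^{(t-1)}=\pi$, and define

$$s_n^2=a_n(X)^2+\frac{\lambda_t^2}D\operatorname{tr}(Q_nQ_\pi^{-1}).$$

By Cauchy–Schwarz,

$$\sum_n\sqrt{\operatorname{tr}(Q_nQ_\pi^{-1})}\le\Big(\sum_n\frac{\operatorname{tr}(Q_nQ_\pi^{-1})}{\pi(n)}\Big)^{1/2}=\sqrt r .$$

Hence $\sum_ns_n\le1+\lambda_t\le2\lambda_t$.

Diagonalizing the quadratic form shows that $a_n(Z_t)^2/s_n^2$ is a convex combination of $\chi^2_3$ variables. Such a variable has mean $3$, and its reciprocal has mean $1$. So $\mathbb E\,a_n(Z_t)^2=3s_n^2$, and Jensen's inequality gives $\mathbb E\,a_n(Z_t)^{-2}\le s_n^{-2}$. Using Cauchy–Schwarz and $s_n\ge a_n(X)$,

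$$\mathbb E\,V(\pi^{(t)},X)=\sum_{n,n'}a_n(X)^2\,\mathbb E\frac{a_{n'}(Z_t)}{a_n(Z_t)}\le\sqrt3\sum_{n'}s_{n'}\sum_n\frac{a_n(X)^2}{s_n}\le4\lambda_t .\tag{5}$$

The bound $4\lambda_t$ also holds at $t=0$, since $V(\pi_0,X)\le r\le\lambda_0$ by Eq. (2).

**Change of measure.** For $A\succ0$ and $S\succeq0$,

$$\mathrm{KL}\big(\mathcal N(0,A+S)\,\|\,\mathcal N(0,A)\big)=\tfrac12\operatorname{tr}(A^{-1}S)-\tfrac12\log\det(I+A^{-1}S)\le\tfrac12\operatorname{tr}(A^{-1}S).$$

The chain rule, Eq. (5) and $\lambda_{t-1}=2\lambda_t$ therefore give

$$\mathrm{KL}(P_X\|P_0)\le\sum_{t=1}^T\frac{3D}{2\lambda_t^2}\,\mathbb E_{P_X}V(\pi^{(t-1)},X)\le\sum_{t=1}^T\frac{12D}{\lambda_t}\le\frac{24D}\lambda .$$

Let $E$ be the event $V(\pi^{(T)},X)\le8\lambda$. Eq. (5) and Markov's inequality give $P_X(E)\ge1/2$. By data processing,

$$\mathrm{KL}(P_X\|P_0)\ge P_X(E)\log\frac1{P_0(E)}-\log2 .$$

Thus $P_0(E)\ge\frac14e^{-48D/\lambda}$. ∎

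### 6.3 Proof of Lemma 3

We use two standard facts about a standard Gaussian vector $G$ [14].

- *Concentration.* A 1-Lipschitz function of $G$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- *Sudakov's inequality.* A bounded set $\mathcal B$ contains a Euclidean $\varepsilon$-net whose log-cardinality is at most $c\,(\mathbb E\sup_{X\in\mathcal B}\langle G,X\rangle)^2/\varepsilon^2$.

Take $G\in\mathbb R^{r\times k}$ and $t=\sqrt k+\sqrt{2\log D}$. Every $X\in\mathcal B_k$ has $\|\Theta_nX\|_F\le\|X\|_*\le r$. Therefore

$$\langle G,X\rangle=r\sum_n\pi_0(n)\langle\Theta_nG,\Theta_nX\rangle\le rt+r^2\sum_n\pi_0(n)\big(\|\Theta_nG\|_F-t\big)_+ .$$

The function $\|\Theta_nG\|_F$ is 1-Lipschitz and has mean at most $\sqrt k$. So each positive part has mean at most

$$\int_{\sqrt{2\log D}}^\infty e^{-x^2/2}\,dx\le\frac1D .$$

It follows that $\mathbb E\sup_{X\in\mathcal B_k}\langle G,X\rangle\le r(t+1)$. Sudakov's inequality with $\varepsilon^2=rD/k$ gives a net with $\log|\mathcal S|\le c\,k(t+1)^2$. By Eq. (2), this radius corresponds to $V(\pi_0,X-X_0)\le D/k$. ∎

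### 6.4 Proof of Lemma 4

Let $H_i=\{n:\pi_i(n)>16/d\}$, so that $|H_i|\le d/16$. For a uniformly random set $J$ of size $k$,

$$\mathbb P\big[|J\cap H_i|\ge k/2\big]\le\binom k{\lceil k/2\rceil}16^{-\lceil k/2\rceil}\le2^{-k}<1/K .$$

So some $J$ has, for every $i$, at least $k/2$ elements outside $H_i$. Each such element contributes at least $d/16$ to the sum. ∎

### 6.5 The Scalar Case of Theorem 5

Treat each $M_n$ as a positive number. For $\epsilon,\tau>0$, define

$$b_n(m,\tau)=M_n\sqrt{\|m-\bar z_n\|_2^2+\tau^2+\epsilon^2}.$$

At $\epsilon=0$ and $\tau^2=(d+\kappa)\|C\|_F^2/D$, this equals $a_n(w)/\sqrt D$.

For $\epsilon>0$, the function $\tau^{-1/2}\sum_nb_n(m,\tau)$ has compact sublevel sets in $\mathbb R^d\times(0,\infty)$. Let $(m_0,\tau_0)$ minimize it. Put $b_n^0=b_n(m_0,\tau_0)$, $Z=\sum_nb_n^0$ and $\pi_\epsilon(n)=b_n^0/Z$. The first-order conditions are

$$\sum_n\frac{M_n^2}{b_n^0}(m_0-\bar z_n)=0,\qquad\sum_n\frac{M_n^2}{b_n^0}=\frac Z{2\tau_0^2}.$$

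Take any $(m,\tau)$, and set $\Gamma=(\|m-m_0\|_2^2+\tau^2+\tau_0^2)/\tau_0^2$. Expanding around $m_0$ and using both conditions gives

$$\sum_n\frac{b_n(m,\tau)^2}{b_n^0}=Z+\frac Z{2\tau_0^2}\big(\|m-m_0\|_2^2+\tau^2-\tau_0^2\big)=\frac{Z\Gamma}2 .\tag{6}$$

Next let $x=\|m-m_0\|_2$ and $y=\|m_0-\bar z_n\|_2$. Cauchy–Schwarz gives $\tau_0^2(x+y)^2\le(x^2+\tau_0^2)(y^2+\tau_0^2)$. Hence

$$(x+y)^2+\tau^2+\epsilon^2\le\Gamma\,(y^2+\tau_0^2+\epsilon^2),$$

and so $b_n(m,\tau)\le\sqrt\Gamma\,b_n^0$. Combined with Eq. (6), this gives $\sum_nb_n(m,\tau)\ge Z\sqrt\Gamma/2$. Therefore

$$\sum_n\frac{b_n(m,\tau)^2}{\pi_\epsilon(n)}=\frac{Z^2\Gamma}2\le2\Big(\sum_nb_n(m,\tau)\Big)^2 .$$

Let $\epsilon\to0$ along a sequence on which $\pi_\epsilon$ converges. The last inequality, applied at any one $(m,\tau)$, keeps each $\pi_\epsilon(n)$ away from zero. The limit is thus a table with loss at most $2$ everywhere. ∎

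### 6.6 Proof of Theorem 8

We choose small constants in the order $\epsilon,\delta,\eta$.

**The parameters.** Take the set $J$ of size $k\le d/2$ from Lemma 4. Let $m$ be its indicator vector. Let $C$ be diagonal, with entries $\eta\le\epsilon$ on $J$ and $\epsilon$ elsewhere. As $\epsilon\to0$, $a_n(w)^2$ tends to $D$ for $n\in J$ and to zero otherwise. So for small $\epsilon$, uniformly in $J$ and $\eta$,

$$V^*(w)\le2Dk^2\le4dk^2 .\tag{7}$$

Let $\pi$ be the table selected at this $w$. We may assume that the supremum in the theorem is finite.

**A random target.** Let $\beta\in[0,1]^{d\times d}$ have independent entries, each with density $30x^2(1-x)^2$. Define

$$f_n^\beta(z)=-\frac\epsilon4\|z\|_2^2-\frac12\beta_{nn}z_n^2-\delta z_n\sum_{j\ne n}\beta_{nj}z_j .$$

At $\delta=0$, the Hessian $H$ satisfies

$$H\preceq-\frac\epsilon2I,\qquad\|HM_n^{-1}\|_{\mathrm{op}}\le\frac{1+\epsilon/2}{1+\epsilon}<1 .$$

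A function whose Hessian satisfies $\|HM_n^{-1}\|_{\mathrm{op}}\le1$ everywhere meets the smoothness condition, by integration along segments. So for small $\delta>0$, every $f^\beta$ is admissible with strongly concave components. This remains true, uniformly in $\beta$, after adding to one component a function that is stationary at zero and has a small enough Hessian.

**A perturbation.** Hölder's inequality gives $\mathbb E|\mathsf u_1|\ge\kappa^{-1/2}$. We can therefore fix smooth, compactly supported functions $\chi,\psi$ on $\mathbb R$ with $|\chi'|\le1$, $|\psi|\le1$ and

$$\gamma:=\mathbb E[\chi'(\mathsf u_1)]\;\mathbb E[\mathsf u_1\psi(\mathsf u_1)]\ge(2\kappa)^{-1/2}.$$

Indeed, take $\chi'=1$ on a long interval and let $\psi$ approximate the sign function.

Fix $n\in J$ and $j\notin J$, and put

$$\phi(z)=\eta\,\chi\Big(\frac{z_n-1}\eta\Big)\,\psi\Big(\frac{z_j}\epsilon\Big).$$

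For small $\eta$, this vanishes near zero. Adding $t\phi$ to $f_n^\beta$ thus preserves admissibility and strong concavity for small $t$. It changes $\partial l/\partial C_{nj}$ by

$$t\,\mathbb E[\partial_n\phi(\mathcal T_w(\mathsf u))\,\mathsf u_j]=t\gamma .$$

At any single point, the perturbation looks like a change in $\beta$. Precisely,

$$\nabla(f_n^\beta+t\phi)(z)=\big(\nabla f_n^{\beta'}\big)(z)\quad\text{for}\quad\beta'=\beta+t\Delta(z).$$

Here $\Delta(z)$ is zero off the support of $\phi$. On the support, its only nonzero entries are

$$\Delta_{nj}=-\frac{\partial_j\phi}{\delta z_n},\qquad\Delta_{nn}=-\frac{\partial_n\phi}{z_n}+\frac{z_j\,\partial_j\phi}{z_n^2}.$$

On that support, $z_n=1+O(\eta)$, $z_j$ is bounded, $|\partial_n\phi|\le1$ and $\partial_j\phi=O(\eta)$. So for small $\eta$ we have $\|\Delta(z)\|_F^2\le2$ for all $z$.

**A Cramér–Rao bound.** Let $\omega$ collect the estimator's random choices, including $(\mathsf n,\mathsf z)$. It is independent of $\beta$. Put $\Delta_\omega=\Delta(\mathsf z)1[\mathsf n=n]$. For any $\beta\in\mathbb R^{d\times d}$, let $F(\omega,\beta)$ be the $C_{nj}$ entry of the output when the observation is $\nabla f_{\mathsf n}^\beta(\mathsf z)$.

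Write $p$ for the density of $\beta$, and set $p_t(\omega,\beta)=p(\beta-t\Delta_\omega)$. Integrals below use the law of $\omega$ and Lebesgue measure in $\beta$. Unbiasedness gives

$$\gamma=\frac1t\int F\,(p_t-p_0)=\int F\,(\sqrt{p_t}+\sqrt{p_0})\,\frac{\sqrt{p_t}-\sqrt{p_0}}t .$$

Let $t\to0$. The functions $F\sqrt{p_t}$ are bounded in $L^2$, because the supremum in the theorem is finite. They converge pointwise to $F\sqrt{p_0}$, and hence weakly. Since $\sqrt p$ is Lipschitz with compact support, the difference quotient converges in $L^2$ to $-\langle\nabla\sqrt p,\Delta_\omega\rangle$.

Each entry of $\beta$ has Fisher information $120\int_0^1(1-2x)^2dx=40$ for its location, and the entries are independent. Passing to the limit and applying Cauchy–Schwarz,

$$\gamma^2\le\mathbb E[F^2]\cdot40\,\mathbb E\|\Delta_\omega\|_F^2\le80\,\pi(n)\,\mathbb E[F^2].$$

Thus $\mathbb E[F^2]\ge1/(160\kappa\pi(n))$.

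**Summation.** This last expectation is under the unperturbed random target, which is the same for every pair $(n,j)$. Summing over $n\in J$ and the at least $d/2$ indices $j\notin J$, and using Lemma 4 and Eq. (7),

$$\mathbb E_\beta\,\mathbb E\|\mathsf g\|_2^2\ \ge\ \frac d{320\kappa}\sum_{n\in J}\frac1{\pi(n)}\ \ge\ \frac{kd^2}{10240\,\kappa}\ \ge\ \frac d{40960\,\kappa k}\,V^*(w).$$

Some $\beta$ attains at least this average, and $k\le\log_2 2K$. ∎
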